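# Smoothness Thresholds for Logistic Regression on Tensor Product Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-smooth log-odds function of $d$ covariates is estimated by maximum likelihood over tensor products of trigonometric or algebraic polynomials of degree $J$. The covariates have a density bounded away from zero and infinity. The theory of Huang (1996) gives the optimal $L_2$ rate when $p>D$, where $D=d/2$ for trigonometric and $D=d$ for algebraic polynomials. It is shown that this threshold cannot be lowered. For $p<D$ the worst-case squared approximation error is $J^{2D-4p}$ rather than $J^{-2p}$, up to an arbitrarily small loss in the exponent. The lower bound holds for a fixed distribution along a subsequence. It passes to the maximum likelihood estimate if $J\to\infty$ and $J^{\max(2D,d+p)}=O(n^{1-\delta})$ for some $\delta>0$. For such degrees the estimate can diverge in $L_2$ when $p<D/2$. When $D-d/2<p<D$, no nonrandom sequence of degrees gives the optimal rate for all distributions. The best exponent over such sequences is found for $d/3<p<d/2$ (trigonometric) and $3d/4<p<d$ (algebraic).

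*Key words and phrases.* Generalized regression, lower bound, maximum likelihood estimate, rate of convergence, tensor product.

## 1. Introduction

The general theory of maximum likelihood over a growing linear space asks the unknown function for a degree of smoothness proportional to the number of interacting covariates. It is natural to suspect that this requirement comes from the method of proof. The purpose of this paper is to show that, for logistic regression on trigonometric and algebraic polynomials, it is a property of the estimate.

Let $G$ be a space of dimension $N_n$ with $\|g\|_\infty\le A_n\|g\|$ for $g\in G$. Suppose the predictor function $\eta$ is within uniform distance $\rho$ of $G$. Theorem 2.1 of Huang (1996) states that the maximum likelihood estimate satisfies
$$\|\hat\eta-\eta\|^2=O_P(N_n/n+\rho^2)\quad\text{if}\quad A_n^2N_n/n\to0\ \text{ and }\ A_n\rho\to0. \tag{1}$$
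Trigonometric and algebraic polynomials are two of the building blocks named in that paper. For their $d$-fold tensor products of degree $J$ and a $p$-smooth $\eta$, we have $N_n\asymp J^d$, $\rho=O(J^{-p})$ and $A_n\asymp J^D$, with $D=d/2$ and $D=d$ respectively. The choice $J\asymp n^{1/(2p+d)}$ meets the conditions in (1) when $p>D$. It then gives the optimal rate $n^{-2p/(2p+d)}$ of Stone (1982).

We will see that, for $p<D$ and a wide range of degrees, the estimate behaves in the worst case as though the smoothness were
$$q=2p-D .$$
This number is negative when $p<D/2$. As an illustration, consider five covariates, trigonometric polynomials, and the degree $J\asymp n^{1/7}$ that is usual for Lipschitz functions. There are a fixed Lipschitz log-odds function and a fixed density, bounded away from zero and infinity, for which $\|\hat\eta-\eta\|$ tends to infinity in probability along a subsequence.

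Conditions like those in (1) appear in Barron and Sheu (1991) for density estimation, in Stone (1994) for functional ANOVA models, and in Huang (2001) for concave extended linear models. Hirano, Imbens and Ridder (2003) also use smoothness proportional to the dimension for the polynomial logit estimator. These works give upper bounds. Chardon, Lerasle and Mourtada (2024) obtain sharp guarantees for logistic regression with Gaussian and other regular designs. Hazan, Koren and Levy (2014) exploit the nearly linear part of the logistic loss in lower bounds for specially constructed designs. Peng (2026) shows that least squares on Legendre polynomials is suboptimal in the supremum norm. We know of no published lower bound showing that the smoothness needed in (1) is necessary for the $L_2$ rate of logistic regression on a classical space.

The closest predecessor of our construction is the work of Aptekarev, Denisov and Tulyakov (2016) and Denisov (2016) on Steklov's problem. Denisov shows that a polynomial of degree $J$, orthonormal on the circle for a weight bounded above and below, can be almost as large as $J^{1/2}$. We borrow from these papers the idea of choosing the polynomial first and the weight afterwards, and the use of $(1-z)^{-\alpha}$ with $\alpha$ near one. Their problem is linear and univariate, and the growth they find is invisible in $L_2$. Here it has to be amplified by the nonlinearity of the likelihood equations, in several variables. It must also survive sampling, although the likelihood is almost flat where the polynomial is large.

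Section 2 states the results and Section 3 contains preliminary lemmas. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 treats the choice of degree and an example with a uniform design.

## 2. Statement of Results

### 2.1. Model assumptions

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We treat two cases together.

* *Trigonometric case* ($\kappa=0$): $\mathcal X=\mathbb T^d$, and $G_J$ consists of the real trigonometric polynomials of degree at most $J$ in each variable.
* *Algebraic case* ($\kappa=1$): $\mathcal X=[-1,1]^d$, and $G_J$ consists of the polynomials of degree at most $J$ in each variable.

Set $D=(1+\kappa)d/2$ and $q=2p-D$. Write $p>0$ as an integer plus a number in $(0,1]$. Let $\|\cdot\|_{(p)}$ be the corresponding Hölder norm on $\mathcal X$, which dominates $\|\cdot\|_\infty$.

The covariate $X$ has a density proportional to a function $w$. The response $Y$ is binary, with $P(Y=1\mid X)=\sigma(\eta(X))$ and $\sigma(t)=1/(1+e^{-t})$. The pair $(w,\eta)$ is *admissible* if $w$ is bounded away from zero and infinity and $\|\eta\|_{(p)}<\infty$. Thus the model is correctly specified, and Conditions 1–4 of Huang (1996) hold as $J\to\infty$.

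Let $\mathcal P_M$ consist of the pairs with $1\le w\le M$ and with $\eta$ in the $\|\cdot\|_{(p)}$-closure of $\{g\in\bigcup_JG_J:\|g\|_{(p)}<1\}$. This is a complete metric space under $\int|w-w'|+\|\eta-\eta'\|_{(p)}$. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, it then holds for a dense set of pairs.

### 2.2. Maximum likelihood estimation

Let $E_n$ denote the average over a random sample of size $n$, and set $\|f\|^2=Ef^2(X)$ and $\|f\|_n^2=E_nf^2$. The log-likelihood and its expectation are
$$\ell(g)=E_n[Yg-\log(1+e^g)],\qquad \Lambda(g)=E\ell(g).$$
The function $\Lambda$ is strictly concave and coercive on $G_J$, and $\bar\eta_J$ denotes its maximizer. The estimate $\hat\eta$ maximizes $\ell$ on $G_J$, where $J=J_n$ is nonrandom. If there is no unique maximizer, the error of $\hat\eta$ is taken to be infinite.

**Condition 1.** $J_n\to\infty$, and $J_n^{2D}+J_n^{d+p}=O(n^{1-\delta})$ for some $\delta\in(0,1)$.

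For $p<D$ and $J_n\to\infty$, this is weaker than the requirement $A_n^2N_n/n\to0$ in (1). The usual degree $J\asymp n^{1/(2p+d)}$ satisfies it for every $p$ in the trigonometric case, and for $p>d/2$ in the algebraic case.

### 2.3. Rates of convergence

The first theorem is elementary. Its role is to show that the second, which is our main result, has the right exponent.

**Theorem 2.1.** *For every admissible pair, $\|\bar\eta_J-\eta\|^2=O(J^{-2p}+J^{-2q})$. Under Condition 1, $\hat\eta$ exists and is unique with probability tending to one, and*
$$\|\hat\eta-\eta\|^2=O_P\big(J^d/n+J^{-2p}+J^{-2q}\big).$$

**Theorem 2.2.** *Suppose $0<p<D$, and let $\varepsilon_0>0$.*

(i) *There is an $M$ such that, for generic $(w,\eta)\in\mathcal P_M$,*
$$\|\bar\eta_J-\eta\|^2>J^{-2q-\varepsilon_0}\quad\text{for infinitely many }J.$$

(ii) *If Condition 1 holds, there is an $M$ such that, for generic $(w,\eta)\in\mathcal P_M$,*
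$$\limsup_nP\big(\|\hat\eta-\eta\|^2>J_n^{-2q-\varepsilon_0}\big)=1.$$

For $p<D/2$ and small $\varepsilon_0$ these lower bounds tend to infinity, however slowly the degree grows. The next result concerns the best choice of degree.

**Corollary 2.1.** *Set $m=\max(2D,\ d+p,\ 2q+d)$.*

(i) *If $p\ge D$, then $J\asymp n^{1/(2p+d)}$ gives $\|\hat\eta-\eta\|^2=O_P(n^{-2p/(2p+d)})$ for every admissible pair.*

(ii) *If $p<D$ and $\beta>1-d/m$, then for every nonrandom sequence of degrees there is an admissible pair for which $\|\hat\eta-\eta\|^2$ is not $O_P(n^{-\beta})$. When $D-d/2<p<D$, this applies to $\beta=2p/(2p+d)$.*

(iii) *Suppose $d/3<p<d/2$ in the trigonometric case, or $3d/4<p<d$ in the algebraic case. Then $1-d/m=2q/(2q+d)$, and $J\asymp n^{1/(2q+d)}$ gives the rate $n^{-2q/(2q+d)}$ for every admissible pair.*

**Remark 1.** The examples in Theorem 2.2(i) carry over to every functional ANOVA model built from these polynomials whose largest interaction involves $d$ variables. Put the example on those variables, and let the other covariates be independent and uniform. Averaging over the other covariates maps the approximating space into $G_J$ and, by concavity, does not decrease $\Lambda$. Hence $\bar\eta_J$ is unchanged.

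**Remark 2.** The failure concerns the log odds. The proof of Theorem 2.1 shows that $\|\sigma(\bar\eta_J)-\sigma(\eta)\|=O(J^{-p})$ for every $p$. The link also matters. For the probit link the expected log-likelihood has curvature bounded away from zero and infinity on the whole line, so $\|\bar\eta_J-\eta\|=O(J^{-p})$ for every $p$.

**Remark 3.** The constant $M$ depends on $\varepsilon_0$, and in part (ii) also on $\delta$. For $p$ below the ranges in Corollary 2.1(iii), we do not determine the best exponent. In the algebraic case with $p\le d/2$, the usual degree violates Condition 1, and our results do not settle its performance.

### 2.4. A uniform design

The densities used for Theorem 2.2 oscillate rapidly. On a ball the phenomenon occurs for the uniform density. In the next result $\eta$ is allowed to depend on $J$.

**Theorem 2.3.** *Let $X$ be uniform on the unit ball of $\mathbb R^d$, $d\ge2$, and let $G_J$ consist of the polynomials of total degree at most $J$. Suppose $0<p<(d-1)/2$. There is a $c>0$ such that, for every large $J$, some $\eta$ with $\|\eta\|_{(p)}\le1$ satisfies $\|\bar\eta_J-\eta\|^2\ge cJ^{d-1-4p}$.*

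## 3. Preliminaries

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $J$, and $J$ is always large. Let $\mathcal T_J$ be the space of real trigonometric polynomials on $\mathbb T^d$ of degree at most $J$ in each variable.

In the algebraic case we put $x_j=\cos\theta_j$ and identify functions on $\mathcal X$ with functions on $\mathbb T^d$ that are even in each variable. Sample points are lifted to $\mathbb T^d$ by attaching independent random signs. In both cases $G_J\subset\mathcal T_J$, and the covariate has density proportional to $vw$ on $\mathbb T^d$, where
$$v(\theta)=\prod_j|\sin\theta_j|^\kappa .$$
In Sections 3–5, unmarked integrals are Lebesgue integrals over $\mathbb T^d$, and distances are in the maximum norm.

By Jackson's theorem there is a $g^*\in G_J$ with $\|g^*-\eta\|_\infty\le CJ^{-p}$. The square of the orthonormal Legendre polynomial of degree $k$ at $\cos t$ is at most $C\min(k+1,1/|\sin t|)$ [Szegő (1975), Chapter 7]. Consequently,
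$$K(\theta):=\sup_{0\ne f\in G_J}\frac{f^2(\theta)}{\|f\|^2}\le CJ^d\prod_j\big(|\sin\theta_j|+1/J\big)^{-\kappa}\le CJ^{2D}. \tag{2}$$

**Lemma 3.1.** *Suppose Condition 1 holds. With probability tending to one, $\frac12\|f\|^2\le\|f\|_n^2\le2\|f\|^2$ for all $f\in G_J$, and the function $Z\in G_J$ defined by*
$$E_n[\sigma'(\eta)Zf]=E_n[(Y-\sigma(\eta))f],\qquad f\in G_J,$$
*satisfies $Z^2\le CK\log n/n$ at every sample point. Moreover, $\|Z\|^2=O_P(J^d/n)$. These statements are uniform over $\mathcal P_M$.*

**Proof.** By (2) and the matrix Chernoff inequality [Tropp (2012)], the norm equivalence fails with probability at most $CJ^d\exp(-cn/J^{2D})$. When it holds, $Z(x)$ is a linear combination of the variables $Y_i-\sigma(\eta(X_i))$ whose squared coefficients sum to at most $CK(x)/n$. Condition on the covariates and apply Hoeffding's inequality at each sample point. Integrating the conditional variance gives the bound on $\|Z\|$. □

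Fix a smooth function on $\mathbb R^d$ that is even in each variable, equals one on $[-1,1]^d$, and is supported in $(-2,2)^d$. Let $V$ be the convolution kernel on $\mathbb T^d$ whose multiplier at frequency $k$ is the value of this function at $k/J$. Then $V*f=f$ for $f\in\mathcal T_J$, and
$$|\nabla^lV(\theta)|\le C_{l,N}J^{d+l}(1+J|\theta|)^{-N}\quad\text{for all }l\text{ and }N.$$

Call a positive function $b$ *moderate* if $b(\theta')\le(1+J|\theta-\theta'|)^{2d}b(\theta)$. For $f\in\mathcal T_J$ we use the maximal function of Peetre (1975),
$$f^*(\theta)=\sup_{\theta'}|f(\theta')|(1+J|\theta-\theta'|)^{-4d}.$$
It changes by a bounded factor over distances of order $1/J$. The identity $f=V*f$ gives $f^*(\theta)\le CJ^d\int|f(y)|(1+J|\theta-y|)^{-4d}dy$. It follows that, for moderate $b$,
$$|\nabla f|\le CJf^*,\qquad \int bf^*\le C_1\int b|f|, \tag{3}$$
with constants depending only on $d$.

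For $0<c_0\le1$, call a closed set $\mathcal E$ *$c_0$-thick* if every point lies within $1/(c_0J)$ of the center of a cube of radius $c_0/J$ contained in $\mathcal E$. The next lemma is a weighted Logvinenko–Sereda inequality together with its dual. The division into good and bad points follows Kovrijkine (2001).

**Lemma 3.2.** *Let $b$ be moderate and let $\mathcal E$ be $c_0$-thick. The following hold with constants depending only on $d$, $c_0$ and $l$.*

(i) *$\int b|f|\le C\int_{\mathcal E}b|f|$ for $f\in\mathcal T_J$.*

(ii) *Let $\mathcal L$ be a linear functional on $\mathcal T_J$ with $|\mathcal L(f)|\le B\int b|f|$. Then $\mathcal L(f)=\int uf$ for a smooth function $u$ that vanishes off $\mathcal E$ and satisfies $|\nabla^lu|\le C_lBJ^lb$ for $l\ge0$.*

**Proof.** Let $k_1$ be a product of smooth even probability densities supported in $[-c_0/2,c_0/2]$. Its Fourier transform is positive on $[-1,1]^d$. Put $k(\theta)=J^dk_1(J\theta)$, and let $\mathcal E'$ be the set of centers of cubes of radius $c_0/(2J)$ contained in $\mathcal E$. We show that
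$$\int b|f|\le C\int_{\mathcal E'}b\,|k*f|,\qquad f\in\mathcal T_J. \tag{4}$$

Let $f\ne0$, and call $\theta$ good if $f^*(\theta)\le2C_1|f(\theta)|$. By (3), the good points carry at least half of $\int b|f|$. At a good point, the function $F(y)=f(\theta+y/J)/f(\theta)$ has spectrum in $[-1,1]^d$, satisfies $F(0)=1$, and is bounded by $2C_1(1+|y|)^{4d}$.

The functions on $\mathbb R^d$ with these three properties form a compact family under locally uniform convergence. For each of them, $k_1*F$ is real analytic and not identically zero. Hence the integral of $|k_1*F|$ over any cube of radius $c_0/2$ centered within $1/c_0$ of the origin is at least $c$. Therefore, at good points,
$$b(\theta)|f(\theta)|\le CJ^d\int_{\mathcal E'\cap\{|\theta'-\theta|\le2/(c_0J)\}}b\,|k*f|\,d\theta'.$$
Integration gives (4), and (i) follows.

By (4) and the Hahn–Banach theorem, $\mathcal L(f)=\int_{\mathcal E'}u_1b\,(k*f)$ for some $u_1$ with $|u_1|\le CB$. Take $u=k*(u_1b1_{\mathcal E'})$. □

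## 4. Proof of Theorem 2.1

Set $\psi(t)=\min(t^2,|t|)$, and note that $\psi(s+t)\le4\psi(s)+4\psi(t)$. For $s$ in a bounded interval and all $t$,
$$\log(1+e^{s+t})-\log(1+e^s)-\sigma(s)t\asymp\psi(t). \tag{5}$$
Bounds of this kind are central to Bach (2010). Since $f^2\le(1+\|f\|_\infty)\psi(f)$, it follows from (2) that
$$\|f\|^2\le2E\psi(f)+CJ^{2D}\{E\psi(f)\}^2,\qquad f\in G_J. \tag{6}$$
On the event in Lemma 3.1 the same inequality holds with $E_n$ and $\|\cdot\|_n$.

By (5) and the inequality $\Lambda(\bar\eta_J)\ge\Lambda(g^*)$, we have $E\psi(\bar\eta_J-\eta)\le CJ^{-2p}$. Applying (6) to $\bar\eta_J-g^*$ proves the first assertion.

Next put $R_0=\sigma'(\eta)Z+\sigma(\eta)-\sigma(g^*+Z)$, so that $|R_0|\le CJ^{-p}+Z^2$. On the event in Lemma 3.1, $Z$ and $R_0$ tend to zero uniformly over the sample. Hence, for all $f\in G_J$,
$$\ell(g^*+Z+f)-\ell(g^*+Z)\le E_n(R_0f)-cE_n\psi(f)\le C\|R_0\|_n^2-\tfrac c2E_n\psi(f).$$
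Thus $\ell$ is coercive as well as strictly concave, and $E_n\psi(\hat\eta-g^*-Z)\le C\|R_0\|_n^2$.

By (2), $EK^2\le CJ^{2d}\log^dJ$. Condition 1 therefore gives
$$E_nZ^4=O_P(J^{2d}n^{-2}\log^{d+2}n)=o_P(J^{-2p}).$$
So $\|R_0\|_n^2=O_P(J^{-2p})$. The empirical form of (6) and the bound on $\|Z\|$ complete the proof. □

## 5. Proof of Theorem 2.2

We construct a polynomial $g$ with a tall peak, together with a function that has the sign of $g$ and is nearly orthogonal to $\mathcal T_J$. These produce a distribution whose best approximation contains $g$ exactly. We then show that sampling does not remove the peak, and finish with a category argument.

### 5.1. Approximation error

Fix $\alpha\in(0,1)$ so close to one that
$$2(1-\alpha)d<\min\{\varepsilon_0,\ 2(D-p)\}. \tag{7}$$
Let $\varepsilon\le1/(6d)$ be a small positive number, to be chosen in terms of $d$ and $\alpha$. Until it is chosen, constants depend only on $d$ and $\alpha$ unless they carry the subscript $\varepsilon$.

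Put $\mu=J^{-p}/\log J$ and $r=1-1/(\varepsilon J)$. Define real functions $\lambda$, $\gamma$, $L$ and $\Gamma$ by
$$\lambda(t)+i\gamma(t)=-\log(1-re^{2it}),\qquad L(\theta)=\sum_j\lambda(\theta_j),\qquad\Gamma(\theta)=\sum_j\gamma(\theta_j).$$
Then $\lambda$ is even, $\gamma$ is odd, $|\gamma|<\pi/2$ and $|\lambda'+i\gamma'|\le2\varepsilon J$. Also,
$$|\lambda(t)-\lambda(t')|\le\log(1+2\varepsilon J|t-t'|),\qquad e^{-\lambda(t)}\asymp_\varepsilon|\sin t|+1/J. \tag{8}$$

Set
$$\Psi(z)=\frac z2+\frac{\log(1+e^{\varepsilon z})}{2\varepsilon},\qquad\Phi(z)=\Psi\big((\alpha+\kappa)z+2\log\mu\big),\qquad\Theta(z)=\alpha z+2\log\mu-\Phi(z).$$
On the strip $|\operatorname{Im}z|\le d\pi/2$, the function $\Phi$ is holomorphic, with $|\Phi'|\le2$ and $|\Phi''|\le2\varepsilon$. On the real line, $(\alpha+\kappa)/2\le\Phi'\le\alpha+\kappa$ and $0\le\Psi(z)-\max(z/2,z)\le1/\varepsilon$.

Define the amplitudes
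$$a=e^{\Phi(L)},\qquad a_*=\min(a,1),\qquad b=e^{\Theta(L)}.$$
They are moderate by (8), and they satisfy
$$ab=\mu^2e^{\alpha L},\qquad a\asymp_\varepsilon\mu e^{(\alpha+\kappa)L/2}+\mu^2e^{(\alpha+\kappa)L},\qquad b\asymp_\varepsilon e^{-\kappa L}a_*. \tag{9}$$
The last relation is the reason for the choice of $\Psi$. The factor $e^{-\kappa L}$ matches the design weight $v$, and $a_*$ matches the saturation of $\sigma$.

Define the phases
$$\vartheta_j=J\theta_j-\Phi'(L)\gamma(\theta_j),\qquad\omega_j=J\theta_j+\Theta'(L)\gamma(\theta_j)=\vartheta_j+\alpha\gamma(\theta_j).$$
The gradients of $\vartheta_j-J\theta_j$, $\omega_j-J\theta_j$, $\log a$ and $\log b$ are $O(\varepsilon J)$.

Let $\operatorname{Sym}$ denote the average over the $2^d$ sign changes of the coordinates, and let $\mathbf e(\theta)=\exp(iJ\sum_j\theta_j)$. Put
$$F=e^{\Phi(L+i\Gamma)},\qquad H=e^{\Theta(L+i\Gamma)},\qquad g=\operatorname{Sym}\big[\bar{\mathbf e}\,(V*F)\big].$$
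Both $F$ and $H$ are holomorphic functions of $(e^{2i\theta_1},\dots,e^{2i\theta_d})$ near the closed unit polydisc. Thus $V*F$ has spectrum in $[0,2J]^d$. Since $F(-\theta)=\overline{F(\theta)}$, the function $g$ is real. It is even in each variable, so $g\in G_J$ in both cases.

Because $|\nabla F|\le C\varepsilon Ja$ and $a$ is moderate, $V*F=F+O(\varepsilon a)$ and $\nabla(V*F)=O(\varepsilon Ja)$. Taylor's formula gives $F=a\{e^{i\Phi'(L)\Gamma}+O(\varepsilon)\}$. Averaging over signs, we obtain
$$g=a\Big\{\prod_i\cos\vartheta_i+O(\varepsilon)\Big\},\qquad\partial_jg=-Ja\Big\{\sin\vartheta_j\prod_{i\ne j}\cos\vartheta_i+O(\varepsilon)\Big\}. \tag{10}$$
In the same way,
$$\operatorname{Sym}[\mathbf eH]=b\Big\{\prod_j\cos\omega_j+O(\varepsilon)\Big\}. \tag{11}$$

Let $\tau=(1-\alpha)\pi/4$. Choose a smooth even function $\chi$ with $\chi(t+\pi)=-\chi(t)$ that is positive on $(-\tau,\tau)$ and zero on $[\tau,\pi-\tau]$. Normalize it so that the first term of its Fourier series is $\cos t$. Define the real functions
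$$\phi=b\prod_j\chi(\omega_j),\qquad\xi=V*\phi-\operatorname{Sym}\Big[\mathbf eH\Big\{1-\prod_j(1-e^{2i\theta_j})\Big\}\Big].$$
Both are even in each variable. Finally, let $\Omega=\{\theta:\min_j|\sin\theta_j|\ge\varepsilon/J\}$.

**Lemma 5.1.** *If $\varepsilon$ is small enough, the following hold.*

(i) *$|\phi|\le Cb$, and $g\operatorname{sign}\phi\ge ca$ wherever $\phi\ne0$.*

(ii) *$|\phi|\ge cb$ on a $c$-thick set $\mathcal E\subset\Omega$ that is invariant under sign changes.*

(iii) *$\int\phi f=\int\xi f$ for $f\in\mathcal T_J$, and $|\xi|\le C(\varepsilon+\prod_j|\sin\theta_j|)\,b$.*

**Proof.** (i) Where $\phi\ne0$, each $\omega_j$ is within $\tau$ of a multiple of $\pi$. Then $\vartheta_j$ is within $\tau+\alpha\pi/2=\pi/2-\tau$ of the same multiple. Now use (10).

(ii) Let $\mathcal E$ consist of the points of $\Omega$ at which every $\omega_j$ is within $3\tau/4$ of $\pi\mathbb Z$. Given $\theta$, choose $\theta'$ within $2\pi/J$ of $\theta$ such that, for each $j$,
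$$\omega_j(\theta)+J(\theta'_j-\theta_j)\in\pi\mathbb Z\qquad\text{and}\qquad\operatorname{dist}(\theta'_j,\pi\mathbb Z)\ge3/J .$$
The first requirement leaves at least four values of $\theta_j'$, and the second excludes at most two. On the cube of radius $\tau/(2J)$ about $\theta'$, every $\omega_j$ is within $\tau/2+C\varepsilon$ of $\pi\mathbb Z$. This cube therefore lies in $\mathcal E$.

(iii) As a function on the polydisc, the factor in braces in the definition of $\xi$ vanishes at the origin. So the symmetrized term has no frequency in $[-J,J]^d$, which proves the identity.

To evaluate $V*\phi$ at $\theta$, replace $b$ and the shifts $\omega_j-J\theta_j$ by their values at $\theta$. The error is $O(\varepsilon b(\theta))$. In each variable, the frequencies of the resulting function are odd multiples of $J$, and $V$ retains only $\pm J$. Hence $V*\phi=b\{\prod_j\cos\omega_j+O(\varepsilon)\}$. Comparison with (11) gives the bound on $\xi$. □

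**Lemma 5.2.** *There are $\varepsilon$ and $M$, depending only on $d$ and $\alpha$, with the following property. Let $w_0$ be smooth with $1\le w_0\le M$, let $\eta_0\in\bigcup_JG_J$ satisfy $\|\eta_0\|_{(p)}<1$, and let $\varepsilon_1>0$. For every large $J$ there is a pair $(w,\eta)\in\mathcal P_M$ within $\varepsilon_1$ of $(w_0,\eta_0)$ such that*
$$\bar\eta_J=\eta_0+g\qquad\text{and}\qquad\|\eta-\eta_0\|_\infty=O(\mu).$$
*Any sufficiently small $\varepsilon$ can be used, with $M$ depending on it.*

**Proof.** Put $s=\sigma(\eta_0+g)-\sigma(\eta_0)$. This function has the sign of $g$, and $|s|\asymp\min(|g|,1)$ with absolute constants. By (8)–(10) and Lemma 5.1(i),
$$v|s|\le C_\varepsilon b\ \text{ everywhere},\qquad vs\operatorname{sign}\phi\ge c_\varepsilon b\ \text{ on }\Omega\cap\{\phi\ne0\}. \tag{12}$$
Let $0<\varepsilon_2\le\varepsilon$. Take a smooth $\zeta$ with values in $[0,1]$, even in each variable, that equals one where $\min_j|\sin\theta_j|\ge\varepsilon_2$ and zero where $\min_j|\sin\theta_j|\le\varepsilon_2/2$.

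*Step 1: exact orthogonality.* For $B>0$ and $f\in\mathcal T_J$, set
$$\mathcal L(f)=\int(vs+B\phi1_\Omega-B\zeta\xi)f=\int vsf-B\int_{\Omega^c}\phi f+B\int(1-\zeta)\xi f .$$
The second equality is Lemma 5.1(iii). The set $\Omega^c$ occupies a fraction at most $C\varepsilon$ of every cube of radius $1/J$. So $\int_{\Omega^c}b|f|\le C\varepsilon\int bf^*$. Also $|(1-\zeta)\xi|\le C\varepsilon b$. By (3) and (12),
$$|\mathcal L(f)|\le(C_\varepsilon+CB\varepsilon)\int b|f| .$$

Lemma 3.2(ii) represents $\mathcal L$ by a smooth $u$ that vanishes off $\mathcal E$ and satisfies $|u|\le C(C_\varepsilon+B\varepsilon)b$. In the algebraic case we replace $u$ by $\operatorname{Sym}u$. Choose first $\varepsilon$ small and then $B$ large. Lemma 5.1(ii) then gives $|u|\le B|\phi|$.

Define
$$w_1=1+\frac{B\phi-u}{vs}\quad\text{on }\Omega\cap\{\phi\ne0\},\qquad w_1=1\quad\text{elsewhere}.$$
By (12), $1\le w_1\le M$ for a constant $M$ that does not depend on $w_0$, $\eta_0$ or $\varepsilon_2$. By construction,
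$$\int(vw_1s-B\zeta\xi)f=0,\qquad f\in\mathcal T_J. \tag{13}$$

*Step 2: the distribution.* Set
$$w=\zeta w_0+(1-\zeta)w_1,\qquad s_1=\frac\zeta w\Big\{\frac{B\xi}v+(w_0-w_1)s\Big\}.$$
Then $1\le w\le M$. Fix $\varepsilon_2$ so small that $\int_{\mathcal X}|w-w_0|<\varepsilon_1/2$ for all $J$. From now on, constants may depend on all quantities fixed so far.

Consider the fixed open set $\{\min_j|\sin\theta_j|>\varepsilon_2/4\}$. It contains the support of $\zeta$ and, for large $J$, lies in $\Omega$. On this set $L$, $\gamma(\theta_j)$ and $1/v$ are bounded together with their derivatives of each order, and $a\asymp b\asymp\mu$. Hence the derivatives of order $l\ge0$ of $g$, $s$, $\phi$, $\xi$ and $u$ are $O(\mu J^l)$ there.

Since $|s|\ge c\mu$ on the support of $\phi$, the derivatives of order $l$ of $w_1$, $w$ and $1/w$ are $O(J^l)$ on the same set. It follows that $\nabla^ls_1=O(\mu J^l)$ everywhere. In the algebraic case this also holds in the variable $x$, because $s_1$ is supported in a fixed compact subset of the open cube.

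Define $\eta$ by $\sigma(\eta)=\sigma(\eta_0)+s_1$. Then $\nabla^l(\eta-\eta_0)=O(\mu J^l)$, and interpolation gives $\|\eta-\eta_0\|_{(p)}=O(\mu J^p)=o(1)$. Since $\eta$ is smooth and $\|\eta\|_{(p)}<1$ for large $J$, the pair $(w,\eta)$ belongs to $\mathcal P_M$.

Finally,
$$vw\{\sigma(\eta_0+g)-\sigma(\eta)\}=vw(s-s_1)=vw_1s-B\zeta\xi .$$
By (13), the gradient of $\Lambda$ on $G_J$ vanishes at $\eta_0+g$. □

To locate the peak of $g$, let
$$S=\big\{t\in\mathbb T:\operatorname{dist}\big(Jt-\tfrac34(\alpha+\kappa)\gamma(t),\,\pi\mathbb Z\big)\le\pi/12\big\}.$$
The phase in this definition has derivative between $J/2$ and $2J$. Thus $S$ consists of $2J$ arcs, and the arcs and the gaps between them have length of order $1/J$.

If $\theta_j\in S$, then $\vartheta_j$ is within $\pi/12+\pi/4=\pi/3$ of the multiple of $\pi$ attached to that arc, whatever the other coordinates are. By (10), with $\varepsilon$ small, $|g|\asymp a$ on $S^d$.

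Choose a cube $Q_0\subset S^d$ of radius $c/J$ within $C/J$ of the origin. On $Q_0$ we have $e^L\asymp J^d$. By (7) and (9),
$$|g|\asymp a\ge c\mu^2J^{2D-(1-\alpha)d}\to\infty\ \text{ on }Q_0,\qquad P(Q_0)\ge cJ^{-2D}. \tag{14}$$
Consequently,
$$\|g\|^2\ge c\mu^4J^{2D-2(1-\alpha)d}. \tag{15}$$
By (7), the right side is of larger order than both $\mu^2$ and $J^{-2q-\varepsilon_0}$.

### 5.2. Estimation error

Near the peak, the likelihood has appreciable curvature only close to the zeros of $g$. The next lemma shows that the values of a polynomial on these zeros, and on a region where $g$ is small, control it everywhere.

Fix $j$, and fix the coordinates other than $\theta_j$ in $S$. On the resulting circle, $g$ alternates in sign on the $2J$ arcs of $S$. Since its degree is at most $J$, it has exactly $2J$ zeros $\theta^1,\dots,\theta^{2J}$, one in each gap. By (10), these zeros are at distance at least $c/J$ from the arcs, and $|\partial_jg|\asymp Ja$ within distance $c/J$ of each zero. Put
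$$\mathcal N_j(f)=\int_{S^{d-1}}\frac1J\sum_kb(\theta^k)|f(\theta^k)|\prod_{i\ne j}d\theta_i,\qquad Q_1=\{\theta:\min_j|\sin\theta_j|\ge1/2\}.$$

**Lemma 5.3.** *For $f\in\mathcal T_J$,*
$$\int b|f|\le C\int_{Q_1}b|f|+C\log J\sum_j\mathcal N_j(f).$$

**Proof.** Let $U=f/g$. On a circle as above, with variable $t$ and zeros $t_k$, partial fractions give
$$U(t)=\text{constant}+\sum_k\frac{f(\theta^k)}{2\,\partial_jg(\theta^k)}\cot\frac{t-t_k}2 .$$
Let $\nu$ be the probability measure on $S$ with density proportional to $e^{\alpha\lambda}$. Its normalizing constant is bounded above and below because $\alpha<1$. We have
$$\int\Big|\cot\frac{t-t_k}2\Big|\,d\nu(t)\le Ce^{\alpha\lambda(t_k)}\log J .$$
To see this, put $y=|\sin t_k|+1/J$ and use (8). The region where $|\sin t|+1/J\ge y/2$ contributes at most $Cy^{-\alpha}\log J$, because $|t-t_k|\ge c/J$ on $S$. On the remaining region $|t-t_k|\ge y/2$, so it contributes at most $Cy^{-1}y^{1-\alpha}$.

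Change the coordinates of $\theta$ to those of $\theta'$ one at a time. Since $e^{\alpha L}/a=b/\mu^2$, the last two displays give
$$\iint|U(\theta)-U(\theta')|\,d\nu^d(\theta)\,d\nu^d(\theta')\le C\mu^{-2}\log J\sum_j\mathcal N_j(f).$$
Restrict $\theta'$ to $Q_1$, which has $\nu^d$-measure at least $c$. We get
$$\int|U|\,d\nu^d\le C\int_{Q_1}|U|\,d\nu^d+C\mu^{-2}\log J\sum_j\mathcal N_j(f).$$
On $S^d$, the measure $\mu^2|U|\,d\nu^d$ is comparable to $b|f|\,d\theta$. As $S^d$ is thick, Lemma 3.2(i) completes the proof. □

**Lemma 5.4.** *Suppose Condition 1 holds and $(1-\alpha)d<\delta/(64d^2)$. Draw the sample from the pair in Lemma 5.2 with $J=J_n$. Then, with probability tending to one,*
$$\|\hat\eta-\eta_0\|^2\ge c\mu^4J^{2D-2(1-\alpha)d}.$$

**Proof.** Put $h=n^{-\delta/(64d^2)}$ and $\Delta=h^{8d}$. Let $u_0=\sigma(\eta)-\sigma(\bar\eta_J)$. Then $|u_0|\le Ca_*$, and $E(u_0f)=0$ for $f\in G_J$.

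*Step 1: the design.* Partition $\mathbb T^d$ into congruent cubical cells $I$ with side of order $\Delta/J$. Each has $P(I)\ge c(\Delta/J)^{2D}$, so $n\Delta^2P(I)\ge cn^{\delta/2}$. By Bernstein's inequality, with probability tending to one, every cell satisfies
$$|(E_n-E)1_I|\le\Delta P(I),\qquad|(E_n-E)(u_01_I)|\le\Delta P(I)\sup_I|u_0| .$$
We work on this event and on the event in Lemma 3.1. We may assume that $\hat\eta$ exists.

The oscillation of $f\in G_J$ on a cell is at most $C\Delta f^*$, and $va_*\le Cb$. Summing over cells and using (3) and (9), we find
$$E_n(a_*|f|)\le C\int b|f|,\qquad|E_n(u_0f)|\le C\Delta\int b|f|,\qquad E_na_*^2\le C\int ab\le C\mu^2. \tag{16}$$
Also $E_n1_{Q_0}\ge cJ^{-2D}$. Every cube $Q$ with center $\theta$ and radius of order $h/J$ satisfies
$$E_n1_Q\ge ch^{2d}J^{-d}e^{-\kappa L(\theta)}. \tag{17}$$
Both bounds hold because the concentric cube of half the radius is covered by cells contained in the given cube.

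*Step 2: the likelihood equations.* Put
$$f=\hat\eta-\bar\eta_J-Z,\qquad y=\mu^{-2}\int b|f|,\qquad R=\sigma'(\eta)Z+\sigma(\bar\eta_J)-\sigma(\bar\eta_J+Z).$$
Then $|R|\le C|Z|a_*+Z^2$. At the sample points, Lemma 3.1, (2), (8) and (9) give
$$|Z|\le\Delta,\qquad Z^2/a\le CJ^{d+p+(1-\alpha)d}n^{-1}\log^2n\le\Delta .$$
Hence $|R|\le C\Delta a_*$ at these points. The likelihood equations, the definition of $Z$ and (16) yield
$$\mathcal B:=E_n\big[\{\sigma(\hat\eta)-\sigma(\bar\eta_J+Z)\}f\big]=E_n[(u_0+R)f]\le C\Delta\mu^2y .$$

Let $W$ be the set of points at which the segment from $g$ to $g+f$ meets $[-1,1]$. Every summand of $\mathcal B$ is nonnegative. Since $|\eta_0+Z|\le2$ on the sample, the summands at points of $W$ are at least $c\psi(f)$. Now $a_*|f|\le\psi(f)+a_*\psi(f)^{1/2}$. By the Cauchy–Schwarz inequality and (16),
$$\Sigma:=E_n(1_Wa_*|f|)\le C(\mathcal B+\mu\mathcal B^{1/2})\le Ch^{4d}\mu^2(1+y). \tag{18}$$

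*Step 3: the terms in Lemma 5.3.* On cells that meet $Q_1$ we have $|g|=O(\mu)$, so these cells lie in $W$. Therefore
$$\int_{Q_1}b|f|\le C\Sigma+C\Delta\mu^2y. \tag{19}$$

Next let $\theta$ be one of the zeros that occur in $\mathcal N_j$. Move a distance $h/J$ from $\theta$ in each direction along the $j$th axis. About the two resulting points there are cubes of radius $ch/J$ on which $g$ has constant and opposite signs. On both cubes,
$$|g|\le Cha(\theta),\qquad|f-f(\theta)|\le Chf^*(\theta).$$
Suppose $|f(\theta)|>C_2h\{a(\theta)+f^*(\theta)\}$, where $C_2$ is large. Then on one of the cubes $f$ and $g$ have opposite signs and $|f|\ge\max(|g|,|f(\theta)|/2)$. That cube lies in $W$, and (17) applies to it. Whether or not the supposition holds, we therefore have
$$b(\theta)|f(\theta)|\le Ch\,b(\theta)\{a(\theta)+f^*(\theta)\}+Ch^{-2d}J^dE_n\big[1_Wa_*|f|\,1\{|\cdot-\theta|\le1/J\}\big].$$

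Sum over the zeros, divide by $J$, and integrate over the other coordinates. The zeros on each circle are separated by $c/J$, so the first term contributes at most $Ch\int b(a+f^*)$. In the second term, a sample point is counted boundedly often on each circle, and only for a set of circles of measure $O(J^{1-d})$. Hence
$$\mathcal N_j(f)\le Ch\mu^2(1+y)+Ch^{-2d}\Sigma. \tag{20}$$

*Step 4: the peak.* Lemma 5.3 and (18)–(20) give $y\le Ch(1+y)\log J$. Since $h\log J\to0$, it follows that $y\le Ch\log J$.

At every point, $b|f|\le CJ^d\int bf^*\le CJ^d\mu^2y$. On $Q_0$ we have $b\asymp\mu^2J^{\alpha d}/a$, so there
$$|f|\le ChJ^{(1-\alpha)d}(\log J)\,a=o(a).$$
By (14), $|\hat\eta-\eta_0|=|g+Z+f|\ge ca$ at the sample points in $Q_0$. The asserted bound thus holds for $\|\hat\eta-\eta_0\|_n^2$. Since $\hat\eta-\eta_0\in G_J$, Lemma 3.1 completes the proof. □

### 5.3. A fixed distribution

For fixed $J$, the maximizer $\bar\eta_J$ depends continuously on $(w,\eta)\in\mathcal P_M$. Indeed, $\Lambda$ is strictly concave and coercive on a finite-dimensional space, and it varies continuously with the pair, uniformly on compact sets. Hence, for each $k$, the set
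$$\bigcup_{J\ge k}\big\{(w,\eta):\|\bar\eta_J-\eta\|^2>J^{-2q-\varepsilon_0}\big\}$$
is open. The pairs $(w_0,\eta_0)$ allowed in Lemma 5.2 are dense in $\mathcal P_M$. By that lemma and (15), the displayed set is dense. Intersecting over $k$ proves (i).

For (ii), let $\alpha$ also satisfy the hypothesis of Lemma 5.4. For fixed $n$, the law of the sample is continuous in $(w,\eta)$ in total variation. For a fixed sample, $\|\hat\eta-\eta\|$ is continuous in $(w,\eta)$. By Fatou's lemma, the set
$$\bigcup_{n\ge k}\big\{(w,\eta):P(\|\hat\eta-\eta\|^2>J_n^{-2q-\varepsilon_0})>1-1/k\big\}$$
is open. It is dense by (7) and Lemmas 5.2 and 5.4. Intersecting over $k$ proves (ii). □

## 6. Proofs of Corollary 2.1 and Theorem 2.3

### 6.1. Choice of degree

Parts (i) and (iii) of the corollary follow from Theorem 2.1, since the stated degrees satisfy Condition 1.

For (ii), choose $0<\gamma<1/m$ with $1-d\gamma<\beta$. If $J_n$ has a bounded subsequence, take any smooth $\eta$ outside $\bigcup_JG_J$.

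Suppose next that $J_n\to\infty$ and $J_n\le n^\gamma$ eventually. Then Condition 1 holds. Since $2q\le m-d$, we have $\gamma\max(2q+\varepsilon_0,0)<\beta$ for small $\varepsilon_0$. Theorem 2.2(ii) gives the required pair.

In the remaining case, $J_n>n^\gamma$ along a subsequence. Take $w=1$ and $\eta=0$. We may assume $J^d\le n$, since otherwise there is no unique maximizer. Let $\phi_k$ be the product trigonometric or Legendre orthonormal basis of $G_{J-2}$. Then $v^2\phi_k\in G_J$, and the likelihood equations give
$$T_k:=E_n[(Y-\tfrac12)v^2\phi_k]=E_n[(\sigma(\hat\eta)-\tfrac12)v^2\phi_k].$$

By (2), $v^2K\le CJ^d\le Cn$. The matrix Chernoff inequality therefore shows that, with probability tending to one, $E_n(v^2f^2)\le C\|f\|^2\log n$ for all $f\in G_J$. On this event, the Cauchy–Schwarz inequality gives $|T|\le C\|\hat\eta\|\log n$, where $|T|$ is the Euclidean norm of $(T_k)$.

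On the other hand, $\phi_k^2\le C/v$ and $1/v$ is integrable on $\mathcal X$, so $E(v^4\phi_k^2)\ge c$. Hence $E|T|^2\ge cJ^d/n$. The vector $T$ is an average of independent symmetric vectors of squared length at most $CJ^d$, so $E|T|^4\le C(J^d/n)^2$. By the Paley–Zygmund inequality,
$$\|\hat\eta\|^2\ge cn^{d\gamma-1}/\log^2n$$
with probability bounded away from zero along the subsequence. This excludes the rate $n^{-\beta}$.

Finally, $1-d/m<2p/(2p+d)$ if and only if $m<2p+d$, that is, if and only if $D-d/2<p<D$. □

### 6.2. The ball

Let $\beta=(d-1)/2$. The first coordinate $x$ of $X$ has density proportional to $\omega(x)=(1-x^2)^\beta$. Integrals in this subsection are over $[-1,1]$.

Let $P_J^\beta$ be the orthonormal polynomial of degree $J$ for the weight $(1-x^2)^\beta$. For each fixed $\beta\ge0$ we use the following facts [Szegő (1975), Chapters 4 and 7]:
$$|P_J^\beta(x)|\le C(1-x^2)^{-\beta/2-1/4},\qquad P_J^\beta(1)\le C(J+1)^{\beta+1/2},\qquad(P_J^\beta)'=\{J(J+2\beta+1)\}^{1/2}P_{J-1}^{\beta+1}.$$
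Also, the leading coefficient of $P_J^\beta$ is asymptotic to $2^{J+\beta}/\sqrt\pi$.

Fix an integer $l\ge2p+\beta+3$, and set
$$r=c_0J^{-p}(1-x^2)^lP_J^{\beta+l},\qquad\eta=2\operatorname{artanh}r .$$
By the facts above, the derivatives of $r$ of order $k\le p+1$ are at most $Cc_0J^{k-p}$. Hence $\|\eta\|_{(p)}\le1$ for small $c_0$. The function $r$ is $\omega$-orthogonal to all polynomials of degree less than $J$. Comparison of leading coefficients gives $\int\omega rP_J^\beta\asymp J^{-p}$.

Conditional expectation given the first coordinate maps $G_J$ into itself and does not decrease $\Lambda$. Thus $g=\bar\eta_J/2$ is a polynomial in $x$, and it maximizes $\int\omega(rg-\log\cosh g)$. By uniqueness, $g$ has the parity of $J$. The likelihood equations give
$$\int\omega f\tanh g=0\qquad\text{if }\deg f<J. \tag{21}$$
Since $0\le\log\cosh t\le t^2/2$, they also give
$$I:=\int\omega g\tanh g=\int\omega rg\ge\max_{\deg f\le J}\int\omega(rf-f^2/2)\ge cJ^{-2p}.$$

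Apply (21) to $f=xg'-Jg$ and integrate by parts, as in Pohozaev's identity. Since $\log\cosh g\le g\tanh g$ and the latter function is even,
$$JI=-\int(x\omega)'\log\cosh g\le2\beta\int\frac{\omega g\tanh g}{1-x^2}=2\beta\int\frac{\omega g\tanh g}{1-x}.$$

Let $N=\lfloor J/d\rfloor$, and define a polynomial $Q$ of degree at most $J$ by
$$Q(\cos t)=\Big\{\frac{\sin(Nt/2)}{N\sin(t/2)}\Big\}^{2d}.$$
Then $Q(1)=1$ and $0\le Q(\cos t)\le C(1+Jt)^{-2d}$ on $[0,\pi]$. Applying (21) to $f=\{g-g(1)Q\}/(1-x)$ gives
$$\int\frac{\omega g\tanh g}{1-x}=g(1)\int\frac{\omega Q\tanh g}{1-x}\le C|g(1)|\int_0^\pi\frac{t^{2\beta-1}\,dt}{(1+Jt)^{2d}}\le C|g(1)|J^{-2\beta}.$$

Hence $|g(1)|\ge cJ^{2\beta+1-2p}$. Since $g(1)^2\le CJ^{2\beta+2}\int\omega g^2$, we obtain $\|g\|^2\ge cJ^{d-1-4p}$. For $p<(d-1)/2$ this is of larger order than $\|\eta\|^2=O(J^{-2p})$, and Theorem 2.3 follows. □
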